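# The Memory Cost of Arrival Order in Online Sparse Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online sparse sliced inverse regression of Cheng, Cui and Xu avoids the $p\times p$ covariance matrix and stores $O(p)$ numbers per slice. We study what this saving costs when the observations do not arrive in random order. Consider $n$ observations from a fixed number of Gaussian slices with a common well-conditioned covariance, one $s$-sparse direction, signal strength $\lambda\le1$, and at least $r$ observations per slice. If $rs\ge\min(n\lambda,p)$, the one-pass minimax risk with $M\ge p$ bits, over all orders of the responses, is $\min\{1,s/(n\lambda)+s/\nu\}$, up to logarithmic factors in the risk and in $M$. Here $\nu=r$ for $M<sp$, and $\nu=r+M/p+n\lambda M/p^2$ otherwise. The lower bound holds on a stream sorted by the response. Whenever $n\lambda$ is much larger than $r$ and $s$, about $p\min(n\lambda,p)$ bits are necessary and sufficient for batch accuracy. If the order may also depend on the covariates, the threshold $p\min(n,p)$ appears even for Gaussian covariates, two balanced slices and two active variables.

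## 1. Introduction

Sufficient dimension reduction looks for a matrix $B\in\mathbb R^{p\times d}$ such that the response $y$ and the covariates $x\in\mathbb R^p$ satisfy
$$y\perp\!\!\!\perp x\mid B^\top x.\tag{1.1}$$
Sliced inverse regression (SIR), due to Li [16], estimates $\operatorname{col}(B)$ from the covariance of $x$ and its means within $H$ slices of $y$. For large $p$, one assumes that $B$ has at most $s$ nonzero rows, as in the Lasso-SIR of Lin, Zhao and Liu [18]. For fixed $d$, the batch minimax risk is $s/(n\lambda)$ up to a logarithm, where $\lambda$ is the smallest nonzero eigenvalue of $\operatorname{cov}(\mathbb E(x|y))$, see [13, 17, 24].

For streaming data, Cai, Li and Zhu [4] update a $p\times p$ inverse covariance matrix. Cheng, Cui and Xu [6] proposed online sparse SIR (OSSIR), which replaces that matrix by a gradient iteration and needs only $O(pH)$ numbers. They point out that slices fixed in advance may become severely unbalanced. Their analysis assumes an i.i.d. stream.

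The slice means and the sample covariance do not depend on the order of the observations, but a gradient iteration does. Order matters when a range of responses, or a new class, appears only late in the stream. Streaming discriminant analysis handles this case by keeping a full covariance matrix [12]. In this article, we ask whether any algorithm with the memory of OSSIR can do as well.

Existing memory bounds do not answer this question. For i.i.d. sparse regression, the bounds of Steinhardt and Duchi [23] concern memory below $p$, and $O(p)$ numbers attain the batch rate [1]. Quadratic bounds are known for regression with exponentially small noise [22], for linear systems without a bound on the condition number [9], and for entrywise updates of the data [7]. Mai et al. [19] determine the size of oblivious row sketches for worst-case sparse regression. In continual learning, Chen, Papadimitriou and Peng [5] prove lower bounds for specially constructed concept classes, and Li, Wu and Braverman [15] analyse one family of regularized estimators. The bounds of [10, 11, 21] concern the detection of planted structure. Our problem is well conditioned, has a constant noise level, and is solved with nearly linear memory in random order.

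We make two contributions. The first concerns Gaussian slices with a common covariance, fixed $H$, one direction, and an arbitrary order of the responses. We prove a lower bound for all one-pass algorithms and give a polynomial-time algorithm. They match up to logarithms at every memory size $M\ge p$, provided the smallest slice size $r$ satisfies $rs\ge\min(n\lambda,p)$. The second shows that imbalance is not needed if the order may depend on the covariates. Splitting an i.i.d. Gaussian sample into an early and a late part can force nearly $p\min(n,p)$ bits for batch accuracy, even when $s=H=2$.

Section 2 describes the model and the algorithm. Section 3 states the bounds, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Sparse Online Sliced Inverse Regression for Ordered Streams

We use the normal inverse regression model, see [8]. Let $h_t\in\{1,\dots,H\}$ be the slice containing $y_t$. The sequence $h_1,\dots,h_n$ is arbitrary, and
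$$x_t\sim N(\mu_{h_t},\Sigma)\quad\text{independently},\qquad t=1,\dots,n.\tag{2.1}$$
Let $n_h$ be the size of slice $h$, and put
$$\bar\mu=\sum_h\frac{n_h}n\mu_h,\qquad \Gamma=\sum_h\frac{n_h}n(\mu_h-\bar\mu)(\mu_h-\bar\mu)^\top .$$
The central subspace is $\operatorname{col}(B)=\Sigma^{-1}\operatorname{col}(\Gamma)$. Using the marginal covariance $\Sigma+\Gamma$ in place of $\Sigma$ gives the same space.

A one-pass algorithm with $M$ bits reads $(x_t,h_t)$ in order and is in one of at most $2^M$ states between observations. It may use unlimited computation, the time index, and a free random seed independent of the stream.

Throughout, $H\ge2$, $2\le s\le p$, $0<\lambda\le1$, and $1\le r\le n/H$ is an integer lower bound on the slice sizes. We write $\ell=\log(np)$, and $\|\cdot\|$ for the Euclidean or operator norm. The following quantity is the effective number of observations available for the covariance:
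$$\nu(M)=\begin{cases}r,&M<sp,\\[2pt] r+\dfrac Mp+\dfrac{n\lambda M}{p^2},&M\ge sp.\end{cases}\tag{2.2}$$

### 2.1 Update for the Covariance Products

Call the first $n_0=n-\lfloor r/2\rfloor$ observations early and the others late. Let $n_h'$ and $\bar x_h$ be the count and mean of the early observations in slice $h$, and let $\bar x$ be the mean of all early observations. Put
$$\hat b_h=\sqrt{n_h'/n}\,(\bar x_h-\bar x).$$
We look for a sparse approximate solution of $\Sigma u=\hat b_h$ in $J=\lceil4\ell\rceil$ gradient steps. Each step needs one product with $\Sigma$.

Pair successive observations $x,x'$ of the same slice, separately in the early and late parts, and call $(x-x')/\sqrt2$ a residual. The residuals are i.i.d. $N(0,\Sigma)$ and independent of all $\hat b_h$. Take $J$ disjoint groups of $m$ residuals, and let $\widehat\Sigma_j$ be the second moment matrix of group $j$. This matrix is never formed. With $k=\lceil C_1\ell M/p\rceil$ for a large constant $C_1$, there are three versions.

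**(a) Late residuals.** Take $m=\lfloor r/(8J)\rfloor$, and accumulate $g_{j,h}(u)=\hat b_h-\widehat\Sigma_ju$ while group $j$ of the late residuals arrives.

**(b) Stored residuals.** Take $m=\min\{k,\lfloor n/(4J)\rfloor\}$, store $Jm$ early residuals, and use the same formula for $g_{j,h}$.

**(c) Sketched covariance.** Take groups of $m=\lfloor n/(4J)\rfloor$ early residuals. Draw $k\times p$ matrices $G_j$ of independent random signs, accumulate $G_j\widehat\Sigma_j$, and use
$$g_{j,h}(u)=k^{-1}G_j^\top\big(G_j\hat b_h-(G_j\widehat\Sigma_j)u\big).$$

In version (c), the same sketch is applied to both terms. The sketching error is therefore proportional to their difference, which is small near the solution.

### 2.2 The Algorithm

Let $\mathcal T_{17s}$ keep the $17s$ entries of largest magnitude and set the others to zero. Hard thresholding at an enlarged sparsity level follows Jain, Tewari and Kar [14].

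---

**Algorithm 1.** Online sparse SIR for an arbitrary order of the responses

**Input:** $n,r,s,d,\lambda,M$ and the stream. **Output:** $\hat B$.

1. Replace $M$ by $\min(M,p^2)$. If $M<sp$, choose version (a). Otherwise choose (a), (b) or (c) according to whether the first, second or third term of (2.2) is largest.
2. For $t\le n_0$, update the slice sums and counts. In versions (b) and (c), also store or sketch the residuals.
3. Compute $\hat b_h$ and set $u_h=0$ for all $h$.
4. For $j=1,\dots,J$ and every $h$, set $u_h\leftarrow\mathcal T_{17s}\big(u_h+\tfrac45g_{j,h}(u_h)\big)$.
5. Return the top $d$ left singular vectors of $(u_1,\dots,u_H)$.

---

## 3. Convergence Properties

We impose the following conditions on model (2.1).

- **(C1)** The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and $\|\mu_h\|\le np$ for all $h$.
- **(C2)** $\Gamma$ has rank $d$, and its nonzero eigenvalues lie in $[\lambda,4\lambda]$.
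- **(C3)** $B$ has at most $s$ nonzero rows.
- **(C4)** $n_h\ge r$ for all $h$.

The bound on the means only serves to limit the word length. Let $P_B$ be the projection onto $\operatorname{col}(B)$, and define
$$R_d(M)=\inf\sup\ \mathbb E\|P_{\hat B}-P_B\|_F^2 .$$
The infimum is over one-pass algorithms with $M$ bits. The supremum is over parameters and slice sequences satisfying (C1)–(C4). Put
$$\nu^+(M)=\nu(M)+\sqrt{\frac{n\lambda M}{sp}}\;\mathbf 1\{M\ge sp\}.$$

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that, for every $M>0$,*
$$R_1(cM)\ge\frac c{\log p}\min\Big\{1,\ \frac s{n\lambda}+\frac s{\nu^+(M)}\Big\}.$$
*The bound holds for a known, sorted slice sequence, even if the memory is restricted only just before the last slice begins.*

**Theorem 2.** *Assume (C1)–(C4) and $M\ge p$. For a constant $C$ depending only on $H$, Algorithm 1 uses at most $CM\ell^3$ bits and satisfies*
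$$\mathbb E\|P_{\hat B}-P_B\|_F^2\le C\ell^2\Big(\frac s{n\lambda}+\frac s{\nu(M)}\Big).$$

**Corollary 3.** *Let $d=1$, let $H$ be fixed, and let $c$ be as in Theorem 1.*

*(i) If $rs\ge\min(n\lambda,p)$, then $\nu^+\le2\nu$. Theorems 1 and 2 then match for all $M\ge p$, up to logarithmic factors in the risk and the memory.*

*(ii) Let $K\ge1$ and $K'=4K\log p/c$, and suppose $n\lambda\ge K'\max(r,s)$. Then $R_1(cM)\le Ks/(n\lambda)$ implies*
$$M\ge p\min(n\lambda,p)/K'^2 .$$
*Conversely, $C\ell^3p\min(n\lambda,p)$ bits suffice for risk $C\ell^2s/(n\lambda)$.*

In the proof of Theorem 1, the first slices reveal only a covariance matrix built from many independent blocks. The last slice selects one block. Its mean vector does not involve the entries of that block, but the direction $B$ does. The algorithm must therefore have remembered most of the blocks. The difficulty is that the last slice reveals much about the other blocks, which helps to decode the memory. Lemma 6 bounds this help.

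Model (2.1) allows a small slice with a distant mean. We next consider a balanced model with exactly Gaussian covariates:
$$x\sim N(0,\Sigma),\qquad y\in\{-1,1\},\qquad \mathbb E(y|x)=\tfrac12\tanh(\beta^\top x).\tag{3.1}$$
Here the eigenvalues of $\Sigma$ lie in $[1/2,2]$, $\beta^\top\Sigma\beta=1$, and $\beta$ has at most two nonzero entries. An i.i.d. sample of size $n$ is permuted by a possibly randomized rule. The rule may depend on the distribution and the sample, but not on the seed of the algorithm. Let $R^{\rm perm}(M)$ be the minimax risk over these distributions and rules.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $n\ge C$ and $p\le M\le p\min(n,p)$,*
$$R^{\rm perm}(M)\ge c\min\Big\{\frac{p^2}{nM},\ \sqrt{\frac p{nM\log n}}\Big\},\qquad R^{\rm perm}(CM\ell^3)\le C\ell^2\min\Big\{\frac{p^2}{nM},\ \frac pM\Big\}.$$
*Without the permutation, $Cp\ell$ bits suffice for risk $C\ell^2/n$.*

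The two bounds agree up to logarithms when $nM\ge p^3$. For every $n\ge C$, they show that the memory needed for risk near $1/n$ is $p\min(n,p)$, up to logarithms. This is the size of the data or of the covariance matrix, whichever is smaller.

## 4. Examples

In this section $H$ and $\lambda$ are constants, $d=1$, and logarithmic factors are omitted. Table 1 evaluates Corollary 3(i) in two settings.

**Table 1.** One-pass minimax risk for an arbitrary order of the responses

| $(n,r,s)$ | Memory $M$ | Risk | Optimal version |
|---|---|---|---|
| $(p^{3/4},p^{1/2},p^{1/4})$ | $p$ to $p^{3/2}$ | $p^{-1/4}$ | (a) |
| | $p^{3/2}$ to $p^{7/4}$ | $p^{5/4}/M$ | (b) |
| | above $p^{7/4}$ | $p^{-1/2}$ (batch) | (b) |
| $(p^2,p^{3/4},p^{1/2})$ | $p$ to $p^{3/2}$ | $p^{-1/4}$ | (a) |
| | $p^{3/2}$ to $p^2$ | $p^{1/2}/M$ | (c) |
| | above $p^2$ | $p^{-3/2}$ (batch) | (c) |

In the first setting, batch accuracy needs as much memory as the whole data set. In the second, the risk drops from $p^{-1/4}$ to $p^{-1}$ as $M$ passes $sp$. In both, any method that stores $O(pH)$ numbers of logarithmic precision, including OSSIR, loses a power of $p$.

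For model (3.1) with $n\le p^2$, nearly linear memory gives risk $n^{-1}$ on an i.i.d. stream. After reordering, the worst-case risk of every algorithm with that memory is at least $n^{-1/2}$.

## 5. Conclusion

Avoiding the covariance matrix at no loss of accuracy relies on the order of the stream. For Gaussian slices with one direction and fixed $H$, we have determined the trade-off between memory and risk, up to logarithms, when $rs\ge\min(n\lambda,p)$. Two gaps remain at intermediate memory sizes. Theorems 1 and 2 may differ polynomially when $rs<\min(n\lambda,p)$, and the bounds of Theorem 4 may differ polynomially when $nM<p^3$. Neither gap affects the memory needed for batch accuracy.

## 6. Reference

[1] A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*, 2012.

[2] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

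[3] S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[4] Z. Cai, R. Li and L. Zhu. Online sufficient dimension reduction through sliced inverse regression. *J. Mach. Learn. Res.* 21, 2020.

[5] X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[6] H. Cheng, W. Cui and J. Xu. Online sparse sliced inverse regression. arXiv:2009.14615, 2020.

[7] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[8] R. D. Cook and L. Forzani. Principal fitted components for dimension reduction in regression. *Statist. Sci.* 23, 2008.

[9] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[10] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

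[11] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[12] T. Hayes and C. Kanan. Lifelong machine learning with deep streaming linear discriminant analysis. *CVPR Workshops*, 2020.

[13] D. Huang, S. Tian and Q. Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340, 2023.

[14] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[15] H. Li, J. Wu and V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.

[16] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.

[17] Q. Lin, X. Li, D. Huang and J. S. Liu. On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* 49, 2021.

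[18] Q. Lin, Z. Zhao and J. S. Liu. Sparse sliced inverse regression via Lasso. *J. Amer. Statist. Assoc.* 114, 2019.

[19] T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn and D. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.

[20] C. Méasson, A. Montanari, T. Richardson and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Trans. Inform. Theory* 55, 2009.

[21] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

[22] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[23] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[24] K. Tan, L. Shi and Z. Yu. Sparse SIR: optimal rates and adaptive estimation. *Ann. Statist.* 48, 2020.

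[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### 1. Preliminary lemmas

Besides the inequalities of Hoeffding and Bernstein, we use four standard facts.

- **(F1)** Let a $q\times q$ matrix $U$ have independent $N(0,\delta^2)$ entries in at most $N'$ fixed positions of each row and column, and zeros elsewhere. Then $\mathbb E\|U\|\le C\delta(\sqrt{N'}+\sqrt{\log q})$ [2, Theorem 3.1].
- **(F2)** A $k\times q$ matrix with independent centred entries of bounded sub-Gaussian norm has norm at most $C(\sqrt k+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [25, Theorem 4.4.5].
- **(F3)** A binomial or hypergeometric variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mathbb EX$.
- **(F4)** Let $Y\sim N(\Lambda^{1/2}\theta,I)$ with $\Lambda\succ0$, and let $A^\top A\preceq\Lambda$. With fresh $\xi\sim N(0,I)$, the vector $A\Lambda^{-1/2}Y+(I-A\Lambda^{-1}A^\top)^{1/2}\xi$ has law $N(A\theta,I)$.

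Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The first lemma is a standard form of the Gaussian transport inequality, see [3].

**Lemma 5.** *Let $\xi\sim N(0,I)$, and let $\varphi$ be an $L$-Lipschitz map between Euclidean spaces. For every random variable $V$,*
$$\mathbb E\big\|\mathbb E[\varphi(\xi)|V]-\mathbb E\varphi(\xi)\big\|^2\le2L^2I(\xi;V).$$

**Proof.** For a unit vector $u$, the variable $u^\top\varphi(\xi)$ is sub-Gaussian with variance proxy $L^2$. For any law $Q$, the variational formula for relative entropy then gives
$$\big(u^\top(\mathbb E_Q\varphi-\mathbb E\varphi)\big)^2\le2L^2\,\mathrm{KL}(Q\,\|\,N(0,I)).$$
Maximize over $u$, take for $Q$ the law of $\xi$ given $V$, and average. ∎

The next lemma bounds what is known about each block when noisy observations of all other blocks are supplied. It is related to the area theorem of coding theory [20].

**Lemma 6.** *Let $\Theta\sim N(0,I_D)$ and $Y=\sqrt\tau\,\Theta+\xi$, where $\xi\sim N(0,I_D)$ is independent of $(\Theta,V)$. Partition the coordinates into blocks $\mathcal B$, and let $Y_{-\mathcal B}$ be $Y$ without block $\mathcal B$. Then*
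$$\sum_{\mathcal B}\mathbb E\big\|\mathbb E[\Theta_{\mathcal B}\,|\,V,Y_{-\mathcal B}]\big\|^2\le2(1+\tau)\,I(\Theta;V|Y).$$

**Proof.** Let $G$ be the vector with blocks $G_{\mathcal B}=\mathbb E[\Theta_{\mathcal B}|V,Y_{-\mathcal B}]$, and put
$$\bar\Theta=\Theta-\mathbb E[\Theta|Y]=(\Theta-\sqrt\tau\,\xi)/(1+\tau).$$
Since $\xi_{\mathcal B}$ is independent of $G_{\mathcal B}$, we have $\mathbb E\langle\bar\Theta,G\rangle=\mathbb E\|G\|^2/(1+\tau)$. Given $Y$, the vector $\bar\Theta$ is $N(0,I/(1+\tau))$. Lemma 5 therefore gives
$$\mathbb E\|\mathbb E[\bar\Theta|V,Y]\|^2\le2I(\Theta;V|Y)/(1+\tau).$$
As $G$ is a function of $(V,Y)$, the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 7.** *Let $\theta\sim N(0,\delta^2I_a)$. If an $\mathcal F$-measurable $\hat\theta$ satisfies $\|\hat\theta-\theta\|\le\delta\sqrt a/10$ with probability at least $0.99$, then $\mathbb E\|\mathbb E[\theta|\mathcal F]\|^2\ge a\delta^2/7$.*

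**Proof.** Let $u=\hat\theta/\|\hat\theta\|$, or a fixed unit vector if $\hat\theta=0$. On the stated event, $u^\top\theta\ge\|\theta\|-\delta\sqrt a/5$. Elsewhere, $u^\top\theta\ge\|\theta\|-2\|\theta\|$. Since $\mathbb E\|\theta\|\ge\delta\sqrt{2a/\pi}$, the Cauchy–Schwarz inequality gives
$$\mathbb Eu^\top\theta\ge(\sqrt{2/\pi}-0.2-0.2)\delta\sqrt a\ge\delta\sqrt{a/7}.$$
Finally, $\mathbb Eu^\top\theta\le\mathbb E\|\mathbb E[\theta|\mathcal F]\|$. ∎

### 2. Proof of Theorem 1

Let $\varepsilon$ be a small absolute constant. The constants $C$ are absolute and do not depend on $\varepsilon$. Assume $M\le p^2$ until Step 6. Put
$$a=\lfloor s/2\rfloor,\quad Q=\lfloor p/(2a)\rfloor,\quad q=aQ,\quad \nu_0=s+\nu^+(M),\quad \delta^2=\frac{\varepsilon}{\nu_0\log p}.$$
Then $s/3\le a\le s/2$ and $p/4\le q\le p/2$. Write the first $2q$ coordinates of $x$ as $(z,w)$, with $z,w\in\mathbb R^q$. The other coordinates are independent $N(0,1)$ noise in every slice, and we omit them.

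**Step 1: the blocks.** Split the $w$-coordinates into sets $S_1,\dots,S_Q$ of size $a$. To each $S_i$ we attach a set $\mathcal N_i$ of $N$ of the $z$-coordinates, split into $N/a$ sets $T$ of size $a$. Each product $T\times S_i$ is a *block*. The blocks are disjoint and contain $D=qN$ positions in total.

Let $L_j$ be the set of columns $l$ such that $(j,l)$ lies in a block. We require
$$|L_j|\le N':=C(N+a\log p)\ \text{ for all }j,\qquad |T\cap\mathcal N_{i'}|\le a\omega\ \text{ for every block }T\times S_i\text{ and }i'\ne i.\tag{A.1}$$

If $M<sp$, take $N=a$, disjoint sets $\mathcal N_i$, and $\omega=0$.

If $M\ge sp$, take
$$N=a\min\{Q,\lfloor\nu_0/a\rfloor\},\qquad \omega=C\Big(\frac Nq+\frac{\log p}a\Big),$$
and draw the sets $\mathcal N_i$ and their splittings independently and uniformly. Then $|L_j|/a$ is binomial with mean $N/a$, and $|T\cap\mathcal N_{i'}|$ is hypergeometric with mean $aN/q$. By (F3) and a union bound over at most $p^3$ events, some outcome satisfies (A.1). Fix such an outcome.

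In both cases $r,N,a\le\nu_0$, so
$$\delta^2(r+N'+\log p)\le C\varepsilon.\tag{A.2}$$

**Step 2: the models.** Let $\Theta$ have independent $N(0,1)$ entries on the $D$ positions. Let $U$ be the $q\times q$ matrix equal to $\delta\Theta$ on these positions and zero elsewhere. Independently, choose a uniform block $\mathcal B=T\times S$, and a vector $v$ with independent uniform entries $\pm a^{-1/2}$ on $T$ and zeros elsewhere. Define
$$\theta=-(U^\top v)_S,\qquad \eta=U^\top v+\theta,\qquad\beta=(v,\theta),$$
where $\theta$ is extended by zeros. Given $(\mathcal B,v)$, we have $\theta\sim N(0,\delta^2I_a)$ and $\eta_S=0$. The other entries of $\eta$ are independent centred normals, with variance at most $\delta^2\omega$ by (A.1).

Fix a sorted slice sequence satisfying (C4) with $n_H=r$. Put $\kappa^2=2\lambda n^2/(r(n-r))$, so that $r\kappa^2\le4n\lambda$. With fresh standard normal vectors $\xi,\xi'$ for each observation, let
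$$\begin{aligned}w&=\xi',&z&=Uw+\xi&&\text{in slices }1,\dots,H-1,\\ w&=\kappa\eta+\xi',&z&=Uw+\kappa v+\xi&&\text{in slice }H.\end{aligned}$$
Then
$$\Sigma=FF^\top,\qquad F=\begin{pmatrix}I&U\\0&I\end{pmatrix},\qquad \mu_H=\kappa(v+U\eta,\eta)=\kappa\Sigma\beta.$$
The other means are zero. Thus $\Gamma=2\lambda\Sigma\beta\beta^\top\Sigma$, and the direction is the $s$-sparse vector $\beta$.

By (F1), (A.2) and Markov's inequality, $\|U\|\le0.1$ with probability at least $1-C\sqrt\varepsilon$. On this event, $\|F\|,\|F^{-1}\|\le1.1$ and $\|\theta\|\le0.1$. Hence $\|\Sigma\beta\|^2\in[1/2,2]$ and $\|\mu_H\|^2\le8n\le(np)^2$, and (C1)–(C4) hold.

**Step 3: estimating $\theta$.** Suppose an algorithm with $\varepsilon M$ bits has risk at most $\varepsilon a\delta^2$ on all these admissible models. With $\bar v=(v,0)$, we have
$$\theta=\frac{(P_\beta\bar v)_S}{\bar v^\top P_\beta\bar v}.$$
The denominator is at least $0.99$ when $\|\theta\|\le0.1$. Define $\hat\theta$ by the same formula with $P_{\hat B}$, and set $\hat\theta=0$ if its denominator vanishes. Then $\|\hat\theta-\theta\|\le C\|P_{\hat B}-P_\beta\|_F$ whenever $\|\theta\|\le0.1$ and the last norm is at most $1/2$. For small $\varepsilon$, Markov's inequality gives
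$$\Pr\big(\|\hat\theta-\theta\|\le\delta\sqrt a/10\big)\ge0.995.\tag{A.3}$$

**Step 4: simulating the last slice.** Put $\tau=1+4n\lambda\delta^2\omega$. With independent noises, let
$$Y\sim N(\sqrt{2\tau}\,\Theta,I_D),\qquad Y'\sim N(\Theta/\sqrt{10},I_D).$$
We generate slice $H$ from $(\mathcal B,v,Y_{-\mathcal B},Y')$ and fresh randomness. Adding and subtracting a fresh standard normal vector, and dividing by $\sqrt2$, splits $Y_{-\mathcal B}$ into two vectors $Y^{(1)},Y^{(2)}$. Given $\Theta$, these are independent with law $N(\sqrt\tau\,\Theta_{-\mathcal B},I)$.

Let $W$ and $Z$ be the $r\times q$ data matrices of slice $H$. We first generate $W$. Its columns in $S$ are pure noise. A column $l\notin S$ has mean $\kappa\eta_l\mathbf 1_r$. This is a linear function of column $l$ of $\Theta$, with squared operator norm at most $r\kappa^2\delta^2\omega\le\tau$. So (F4) generates $W$ exactly from $Y^{(1)}$.

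Write $W=\kappa\mathbf 1_r\eta^\top+\Xi$, and use subscripts for sets of columns. By (F2), (A.2) and a union bound, with probability at least $0.995$,
$$\delta^2\|\Xi_{L_j}\|^2\le C\varepsilon\quad\text{and}\quad\|\eta_{L_j}\|^2\le C\varepsilon\omega\qquad\text{for all }j.$$
We have $W_S=\Xi_S$, and $S\subset L_j$ for $j\in T$. For small $\varepsilon$, these bounds therefore imply
$$2\delta^2\|W_S\|^2\le\tfrac1{10},\qquad 2\delta^2\|W_{L_j}\|^2\le\tau\quad\text{for all }j.\tag{A.4}$$

Given $W$ and the parameters, the columns of $Z$ are independent, and column $j$ has law
$$N\big(\delta W_{L_j}\Theta_{j,L_j}+\kappa v_j\mathbf 1_r,\ I_r\big).$$
For $j\in T$, (A.4) gives
$$\|\delta W_{L_j}u\|^2\le\tfrac1{10}\|u_S\|^2+\tau\|u_{L_j\setminus S}\|^2\quad\text{for all }u.$$
So (F4) generates column $j$ from row $j$ of $Y'$ inside $\mathcal B$ and row $j$ of $Y^{(2)}$ outside $\mathcal B$. For $j\notin T$, row $j$ does not meet $\mathcal B$, and $Y^{(2)}$ suffices. The noises in $Y^{(2)}$ and $Y'$ are independent of $W$, so this gives the correct conditional law whenever (A.4) holds. If (A.4) fails, set $Z=0$.

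Run the algorithm on the simulated slice, starting from its true state at time $n-r$. The joint law of the parameters and the output changes by at most $0.005$ in total variation. Hence (A.3) holds in the simulation with $0.99$ in place of $0.995$.

**Step 5: the contradiction.** Let $V$ consist of the seed, the state at time $n-r$, and $Y'$. Then $(\mathcal B,v)$ is independent of $(\Theta,V,Y)$, and
$$I(\Theta;V|Y)\le\varepsilon M+\frac D2\log\Big(1+\frac1{10(1+2\tau)}\Big)\le\varepsilon M+\frac D{20(1+2\tau)}.$$
Let $\mathcal F$ be generated by $(\mathcal B,v,V,Y_{-\mathcal B})$ and the fresh randomness. The simulated $\hat\theta$ is $\mathcal F$-measurable, and
$$\mathbb E[\theta|\mathcal F]=-\delta\,G_{\mathcal B}^\top v_T,$$
where $G_{\mathcal B}=\mathbb E[\Theta_{\mathcal B}|V,Y_{-\mathcal B}]$ is an $a\times a$ matrix defined for each fixed block. Average over the signs of $v$ and over the $D/a^2$ blocks. Lemma 7 and Lemma 6 give
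$$\frac17\le\frac1D\sum_{\mathcal B}\mathbb E\|G_{\mathcal B}\|_F^2\le\frac1{10}+6\varepsilon\,\frac{\tau M}D.\tag{A.5}$$

We claim that $\tau M/D\le C$. If $M<sp$, then $\tau=1$ and $D=qa\ge sp/12$. If $M\ge sp$, then $1/N\le1/q+2/\nu_0$, so
$$\frac MD\le C\Big(\frac M{p^2}+\frac M{p\nu_0}\Big),\qquad n\lambda\delta^2\omega\,\frac MD\le C\Big(\frac{n\lambda M}{p^2\nu_0}+\frac{n\lambda M}{sp\,\nu_0^2}\Big).$$
All four fractions are at most one, by $M\le p^2$ and the definition of $\nu_0$. This proves the claim, so (A.5) fails for small $\varepsilon$. Therefore
$$R_1(\varepsilon M)\ge\varepsilon a\delta^2\ge\frac c{\log p}\min\Big\{1,\frac s{\nu^+(M)}\Big\}.\tag{A.6}$$

**Step 6: the batch term.** In Step 2, take instead $U=0$, a fixed coordinate vector $v$, and $\eta=\theta\sim N(0,\delta^2I_a)$ on $S_1$, with $\delta^2=\varepsilon/(s+n\lambda)$. Then $\|\theta\|\le0.1$ with probability at least $1-50\varepsilon$, so Step 3 applies. On the other hand,
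$$\mathbb E\|\mathbb E[\theta\,|\,\text{all data}]\|^2\le a\delta^2\cdot r\kappa^2\delta^2\le4\varepsilon a\delta^2.$$
By Lemma 7, every estimator has worst-case risk at least $\varepsilon a\delta^2\ge c\min\{1,s/(n\lambda)\}$.

Together with (A.6), this proves the theorem for $M\le p^2$. For $M>p^2$ we have $\nu^+(M)\ge n\lambda$, so the batch bound suffices. ∎

### 3. Proof of Theorem 2 and Corollary 3

Since $\nu(p^2)\ge n\lambda$, we may assume $M\le p^2$. Put
$$\rho^2=\ell^2\Big(\frac1{n\lambda}+\frac1{\nu(M)}\Big).$$
The loss is at most $2H$, so we may also assume that $s\rho^2$ is below a small constant depending on $H$. The term of (2.2) selected by the algorithm is at least $\nu(M)/3$. It follows that there are at least $n/4$ early residuals, that there are at least $r/8$ late residuals in version (a), and that $m\ge\ell$.

**The targets.** Let $b_h=\mathbb E\hat b_h$ and $\theta_h=\Sigma^{-1}b_h$. We have $n_h/2\le n_h'\le n_h$ and
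$$u^\top\Gamma u=\min_{t\in\mathbb R}\sum_h\frac{n_h}n(u^\top\mu_h-t)^2.$$
Therefore $\Gamma/2\preceq\sum_hb_hb_h^\top\preceq\Gamma$. So each $\theta_h$ is $s$-sparse, with $\|\theta_h\|\le4\sqrt\lambda$. The matrix $\Phi=(\theta_1,\dots,\theta_H)$ has column space $\operatorname{col}(B)$, and its $d$th singular value is at least $\sqrt{\lambda/8}$. Also $\operatorname{cov}(\hat b_h)\preceq\Sigma/n$.

**The gradient error.** Fix $h$ and $j$. Let $u$ be the current iterate, and put $\Delta=\|u-\theta_h\|$ and $g=\hat b_h-\widehat\Sigma_ju$. Group $j$ is independent of $u$. By the Gaussian tail bound and Bernstein's inequality, with probability at least $1-(np)^{-3}$,
$$\|g-\Sigma(\theta_h-u)\|_\infty\le\zeta:=C\Big\{\sqrt{\ell/n}+(\sqrt\lambda+\Delta)\sqrt{\ell/m}\Big\}.$$
In each version $\ell/m\le C\rho^2$, so $\zeta\le C\rho(\sqrt\lambda+\Delta)$.

Version (c) has the additional error $(k^{-1}G_j^\top G_j-I)g$. Given $g$ and column $i$ of $G_j$, its $i$th coordinate is a Rademacher sum with variance at most $\|g\|^2/k$. By Hoeffding's inequality, with probability at least $1-(np)^{-3}$, all its coordinates are bounded by
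$$C\|g\|\sqrt{\ell/k}\le C(2\Delta+\sqrt p\,\zeta)\sqrt{\frac p{C_1M}}.$$
In this version $M\ge sp$, $\zeta\le C\ell(1+\Delta)/\sqrt n$, and $p^2/(nM)\le3\lambda/\nu(M)$. Hence, in all three versions,
$$e:=\|g_{j,h}(u)-\Sigma(\theta_h-u)\|_\infty\le C\rho(\sqrt\lambda+\Delta)+\frac{C\Delta}{\sqrt{C_1s}}.\tag{A.7}$$

**One step.** Let $\tilde u=u+\frac45g_{j,h}(u)$, let $A$ be the set kept by the thresholding, and let $S$ be the support of $\theta_h$. If $S\not\subset A$, then $|A\setminus S|\ge16s$, so $\|\tilde u_{S\setminus A}\|\le\frac14\|\tilde u_{A\setminus S}\|$. Since $\|I-\frac45\Sigma\|\le\frac35$, we obtain in every case
$$\|\mathcal T_{17s}(\tilde u)-\theta_h\|\le\tfrac54\|(\tilde u-\theta_h)_{A\cup S}\|\le\tfrac34\Delta+\sqrt{18s}\;e.$$
For large $C_1$ and small $s\rho^2$, (A.7) bounds this by $\frac78\Delta+C\rho\sqrt{s\lambda}$. As $(7/8)^J\le n^{-1/2}$, the final matrix $\hat\Phi=(u_1,\dots,u_H)$ satisfies
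$$\|\hat\Phi-\Phi\|_F^2\le Cs\lambda\rho^2$$
with probability at least $1-C/n$.

**The subspace.** The truncated singular value decomposition is a best rank-$d$ approximation, so $\|(I-P_{\hat B})\Phi\|_F\le2\|\hat\Phi-\Phi\|_F$. Consequently,
$$\|P_{\hat B}-P_B\|_F^2=2\|(I-P_{\hat B})P_B\|_F^2\le\frac{64}\lambda\|\hat\Phi-\Phi\|_F^2\le Cs\rho^2.$$
The exceptional event adds at most $C/n$ to the risk.

**The memory.** Version (a) stores $O(pH)$ numbers, and the others store $O(pH+Jkp)$. With probability at least $1-C/n$, all of them are bounded by $(np)^C$. Fixed-point arithmetic with $C\ell$ bits then changes each gradient step, evaluated at the current rounded iterate, by at most $1/n$ per coordinate. This is absorbed in (A.7), and the rounded iterate is still independent of the next group. On overflow, the algorithm returns an arbitrary subspace. The total is at most $CM\ell^3$ bits, which proves Theorem 2.

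**The corollary.** For (i), let $M\ge sp$. Then
$$\frac{n\lambda M}{sp}=\frac{\min(n\lambda,p)}s\max\Big\{\frac Mp,\frac{n\lambda M}{p^2}\Big\}\le r\,\nu(M)\le\nu(M)^2.$$

For (ii), Theorem 1 gives $\nu^+(M)\ge4n\lambda/K'\ge4r$. So $M\ge sp$, and one of $M/p$, $n\lambda M/p^2$ and $\sqrt{n\lambda M/(sp)}$ is at least $n\lambda/K'$. Each case implies the stated bound. The converse is Theorem 2 with $M=p\min(n\lambda,p)$. ∎

### 4. Proof of Theorem 4

Write $\psi=\frac12\tanh$.

**Upper bounds.** By Stein's identity, $\mathbb E(yx)=c_\psi\Sigma\beta$ for an absolute constant $c_\psi>0$. Use the seed to assign the stream positions uniformly at random to one group of size $\lfloor n/2\rfloor$ and $J$ groups of size $m$, leaving the rest unused. The permutation is independent of the seed, so these groups are independent i.i.d. samples.

Let $\hat b$ be the mean of $yx$ over the first group, and use the covariates in the other groups as residuals. The coordinates of $yx$ are sub-Gaussian. The proof of Theorem 2 for versions (b) and (c) therefore applies with $s=2$, $\lambda=1$, target $c_\psi\beta$, and memory parameter $2M$. It gives the stated upper bound.

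Without the permutation, compute $\hat b$ from the first half of the stream and run version (a) on the second half, with $m=\lfloor n/(4J)\rfloor$. This uses $Cp\ell$ bits and has risk at most $C\ell^2/n$.

**Lower bound.** We choose an order that leaves all the evidence about a small coefficient in the early part of the stream. There it must be found among about $p^2$ pairs of coordinates. The bound for this search is a hide-and-seek argument in the manner of [10, 21].

**Step 1: the models.** Let $q=\lfloor p/2\rfloor$, and write the first $2q$ coordinates as $(z,w)$. For a small absolute constant $\varepsilon$, put
$$\delta^2=\varepsilon\min\Big\{\frac{p^2}{nM},\sqrt{\frac p{nM\log n}}\Big\}\le\frac\varepsilon{\sqrt n}.$$
For $i=(j,l)\in\{1,\dots,q\}^2$ and $\sigma=\pm1$, let $z_j=\sigma\delta w_l+\xi$. Here $\xi$ and all coordinates other than $z_j$ are independent $N(0,1)$. Put $\beta^\top x=z_j-\sigma\delta w_l$. This defines a law $P_{i,\sigma}$ of the form (3.1). For fixed $i$, the two projections $P_\beta$ are at Frobenius distance at least $\delta$.

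Let $P_0$ be the law under which $x\sim N(0,I)$ and $y$ is an independent uniform sign. All densities below are relative to $P_0$. With $u=\sigma\delta w_l$, the density of $P_{i,\sigma}$ is
$$g=e^{uz_j-u^2/2}\big(1+y\psi(z_j-u)\big).$$

**Step 2: the order.** Let $b=1+2y\psi(z_j)$, which is a probability density not involving $\sigma$. Put $f=2g-b$, with positive and negative parts $f_+$ and $f_-$. Mark each observation as early with probability $f_+/(2g)\in[0,1]$, and as late otherwise. Present the early observations first, keeping the original order within each part. A marked observation has density $f_+/2$ with the early mark and $(b-f_-)/2$ with the late mark.

Define
$$A(y,z)=2\{z(1+y\psi(z))-y\psi'(z)\},\qquad f_0=\exp\{\sigma\delta w_lA(y,z_j)-\delta^2A(y,z_j)^2/2\}.$$
Then $|A(y,z)|\le3|z|+1$, and $A(y,z_j)$ has mean zero given $y$ under $P_0$, by Stein's identity. Integrating over $w_l$ shows that $f_0$ is a probability density.

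As functions of $\delta$, both $f$ and $f_0$ equal $1$ at zero and have derivative $\sigma w_lA(y,z_j)$ there. With $X=1+z_j^2+w_l^2$, their second derivatives are bounded by $CX^2e^{C\delta X}$, and $1/f_0\le e^{C\delta X}$. Taylor's theorem gives
$$\mathbb E_0\frac{(f-f_0)^2}{f_0}\le C\delta^4.$$

Consider the *ideal* experiment with early density $f_0/2$ and late density $b/2$. We have
$$(\sqrt{f_+}-\sqrt{f_0})^2\le\frac{(f-f_0)^2}{f_0},\qquad(\sqrt b-\sqrt{b-f_-})^2\le f_-\le\frac{(f-f_0)^2}{f_0}.$$
So the squared Hellinger distance for one marked observation is at most $C\delta^4$. The actual and ideal streams are therefore within $C\sqrt n\,\delta^2\le C\varepsilon$ in total variation.

In the ideal experiment, the number $n_1$ of early observations is binomial with parameters $n$ and $1/2$. Given $n_1$, the late observations are independent of the early ones, and their law does not involve $\sigma$. It suffices to show that the state after the early part says little about $\sigma$.

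**Step 3: one segment.** Condition on $n_1$ and fix $\sigma$. Put $\alpha=4\log n$ and $k=\lfloor c_0/(\alpha\delta^2)\rfloor$, for a small absolute constant $c_0$. For large $n$, we have $k\ge1$ and $\alpha^2\delta^2$ is small. Cut the early part into $T\le\min(n,1+n/k)$ segments, of lengths $k_t\le k$.

Fix segment $t$. Let $W$ be its $k_t\times q$ matrix of $w$-values, and let $\mathbf A$ be its $k_t\times q$ matrix of values $A(y,z_j)$. The likelihood ratio of the segment is
$$F_i=\exp\{\sigma\delta(\mathbf A^\top W)_{jl}-\delta^2\|\mathbf A_j\|^2/2\},$$
where $\mathbf A_j$ is column $j$. For small $c_0$,
$$\mathbb E_0F_i^\alpha=\mathbb E_0e^{\alpha(\alpha-1)\delta^2\|\mathbf A_j\|^2/2}\le e^{C\alpha^2\delta^2k}\le e^{\alpha/2}.$$
Hence $\bar F_i=\min(F_i,3)$ satisfies
$$\mathbb E_0(F_i-\bar F_i)^2\le3^{2-\alpha}e^{\alpha/2}\le9/n^2.\tag{A.8}$$

Let $\mathcal F_t$ be generated by the seed and the states after segments $1,\dots,t$. Put $L_{i,t}=\mathbb E_0[F_i|\mathcal F_t]$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and all data of segment $t$ except $W$.

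Under $P_0$ and given $\mathcal G_t$, the matrix $W$ is standard normal and each $F_i$ has mean one. The map $W\mapsto(\bar F_i)_i$ is $3\delta\|\mathbf A\|$-Lipschitz, and the new state carries at most $M$ nats about $W$. Also $\mathbb E_0\|\mathbf A\|^2\le C(k_t+q)$, by (F2) applied given the responses. Lemma 5, applied given $\mathcal G_t$, together with (A.8) and Jensen's inequality, yields
$$\sum_i\mathbb E_0(L_{i,t}-1)^2\le C\delta^2M(k_t+q)+Cq^2/n^2.$$

**Step 4: all segments.** Let $V_i=\sum_t\mathbb E_0(L_{i,t}-1)^2$. Summing over $t$ gives
$$\frac1{q^2}\sum_iV_i\le C\Big(\frac{\delta^2Mn}{p^2}+\frac{\delta^2M}p+\frac{\delta^4Mn\log n}p+\frac1n\Big)\le C\Big(\varepsilon+\frac1n\Big),\tag{A.9}$$
where the second term is controlled by $M\le np$.

The likelihood ratio on $\mathcal F_T$ is $\prod_tL_{i,t}$, and the variables $L_{i,t}-1$ are martingale differences under $P_0$. Let $\gamma=0.01$. Outside an event of $P_0$-probability at most $2V_i/\gamma^2$,
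$$\Big|\sum_t(L_{i,t}-1)\Big|\le\gamma\quad\text{and}\quad\sum_t(L_{i,t}-1)^2\le\gamma^2.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, these bounds imply $\prod_tL_{i,t}\ge1-2\gamma$. The total variation distance from $P_0$ on $\mathcal F_T$ is thus
$$\mathbb E_0\Big(1-\prod_tL_{i,t}\Big)_+\le2\gamma+2V_i/\gamma^2.$$

Average over $n_1$ and $i$, add the bounds for the two signs, and use (A.9) and Step 2. For small $\varepsilon$ and large $n$, there is an $i$ for which the outputs on the reordered samples from $P_{i,+1}$ and $P_{i,-1}$ are within $1/2$ in total variation. Le Cam's two-point bound gives $R^{\rm perm}(M)\ge c\delta^2$. ∎
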